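# Why a Bayesian Believes in Concentration, and a Short Way of Proving It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Grünwald and van Ommen that a Bayesian with a countable model expects the mixability gap to be small. We compare the parameter that generated the data with one drawn from the posterior. Both are distributed according to the prior, and the probability of any particular pair is exponentially small in its squared Hellinger distance. These two facts bound an exponential moment of the expected gap, and both parts of the theorem then follow from Markov's inequality.

## 1 Introduction

**The Problem.** The *mixability gap* is the extra log-loss incurred by predicting with a random draw from the posterior instead of with the posterior mixture. Grünwald and van Ommen (2014, Theorem 1), GvO from now on, show that a Bayesian is a priori almost certain that its expected value at time $n$ is $O((\log n)/n)$, and that its running sum grows slowly. A large cumulative gap is therefore evidence against the model or the prior.

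Their proof passes from Kullback–Leibler to Rényi divergence by two inequalities from the literature. It then bounds the posterior mass outside a shrinking ball, treating the numerator and denominator of Bayes' formula separately and tuning thresholds to balance them. This bound is converted into one on a posterior expectation, and a further argument handles the running sum.

**The Solution: Draw a Second Parameter.** Let $\theta^*$ generate $n$ outcomes, let $\theta$ be drawn from the resulting posterior, and let $w$ be the joint mass function of the pair. With $H$ the Hellinger distance, Bayes' formula gives
$$nH^2(\theta^*,\theta)\le-\log w(\theta^*,\theta).$$
The right-hand side is the ideal codelength of the pair. But whatever $n$ is, each member of the pair is distributed according to the prior, and coding the two together is no more expensive than coding them separately. So we may expect $nH^2$ to stay bounded. Lemma 1 makes this precise in a few lines, without balls, thresholds or exceptional events.

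### 1.1 Overview of this Paper

Section 2 fixes notation. Section 3 states the theorem and contains its entire proof, which uses only $\log u\le u-1$ and the Jensen, Markov and arithmetic–geometric mean inequalities. Section 4 discusses earlier work. The appendices, on which the proof does not depend, treat the size of the constants and fixed designs.

## 2 Preliminaries: Setting, Mixability Gap, Hellinger Distance

**Setting.** Let $\Theta$ be countable, with a prior mass function $\pi$ that we may assume to be positive. Each $s\in\Theta$ specifies a conditional density $f_s(y\mid x)$ relative to a common measure $\nu$. Under the Bayesian distribution $\Pi$, first $\theta^*\sim\pi$ is drawn. Given $\theta^*$, the outcomes $Z_i=(X_i,Y_i)$ are i.i.d., with $X_i\sim P_X$ and $Y_i\mid X_i\sim f_{\theta^*}(\cdot\mid X_i)$. The covariate distribution $P_X$ is arbitrary but does not depend on $\theta^*$. Constant $X$ gives the unconditional case, for which GvO write out their proof. An $\mathbf E$ without subscript is expectation under $\Pi$.

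For $z=(x,y)$ we write $f_s(z)=f_s(y\mid x)$, which is a probability density relative to $\mu=P_X\otimes\nu$. The likelihood, marginal density and posterior are
$$f_s(z^n)=\prod_{i=1}^nf_s(z_i),\qquad \bar f(z^n)=\sum_s\pi(s)f_s(z^n),\qquad \pi(s\mid z^n)=\frac{\pi(s)f_s(z^n)}{\bar f(z^n)}.$$

**The Mixability Gap.** The gap, its expected version and its cumulative version are
$$\delta_n=\log\mathbf E_{\theta\sim\Pi\mid Z^{n-1}}[f_\theta(Z_n)]-\mathbf E_{\theta\sim\Pi\mid Z^{n-1}}[\log f_\theta(Z_n)],$$
$$\bar\delta_n=\mathbf E[\delta_n\mid\theta^*,Z^{n-1}],\qquad\Delta_n=\sum_{i=1}^n\delta_i .$$
Concavity of the logarithm gives $\delta_n\ge0$.

**Hellinger Distance.** We use the normalization
$$H^2(s,t)=\tfrac12\int\big(\sqrt{f_s}-\sqrt{f_t}\big)^2d\mu=1-\int\sqrt{f_sf_t}\,d\mu\ \in[0,1].$$

## 3 The Belief in Concentration Explained

### 3.1 The Theorem

**Theorem 1 (GvO).** *Assume that*

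1. *for some $v>1$, we have $f_s\le vf_t$ for all $s,t\in\Theta$;*
2. *for some $\eta<1$, the sum $K=\sum_s\pi(s)^\eta$ is finite.*

*Given $a>0$ and $0<a'\le1$, one can choose $C_0,\dots,C_3$ so that, for all $n\ge1$,*
$$\Pi\Big(\bar\delta_n\ge C_0\,\frac{\log n}{n}\Big)\le\frac{C_1}{n^a},\tag{1}$$
$$\Pi\big(\Delta_n\ge C_2\,n^{a'}\big)\le C_3\,\frac{(\log n)^2}{n^{a'}}.\tag{2}$$

Increasing $\eta$ can only decrease $K$, so we take $0<\eta<1$. Note that $K\ge1$, and put
$$\gamma=1-\eta,\qquad B=6\sqrt v,\qquad c=\frac{\gamma}{3B}.$$
We shall obtain both claims from the stronger statement that
$$\mathbf E\big[e^{cn\bar\delta_n}\big]\le2K\qquad\text{for all }n\ge1.\tag{3}$$
In words, the Bayesian believes that the expected gap is of order $1/n$, with exponential tails.

> As in GvO's proof, $\bar\delta_n$ averages over the newest outcome only. Their notation $\mathbf E_{\theta^*}[\delta_n]$ could also mean the average $\mathbf E[\delta_n\mid\theta^*]$ over the whole sample. By conditional Jensen, (3) also holds for that quantity, and hence so does (1).

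### 3.2 The Proof

We use two lemmas, whose proofs follow that of the theorem. In both, $n\ge0$ is fixed, and $\theta$ is drawn from the posterior $\Pi\mid Z^n$, independently of $\theta^*$ given $Z^n$.

**Lemma 1.** *Under assumption 2, $\ \mathbf E\big[e^{\gamma nH^2(\theta^*,\theta)/3}\big]\le K$.*

**Lemma 2.** *Under assumption 1, $\ \bar\delta_{n+1}\le B\,\mathbf E[H^2(\theta^*,\theta)\mid\theta^*,Z^n]$.*

**Proof of Theorem 1.** By Lemma 2 and conditional Jensen, followed by $H^2\le1$ and Lemma 1,
$$\mathbf E\big[e^{c(n+1)\bar\delta_{n+1}}\big]\le\mathbf E\big[e^{\gamma(n+1)H^2(\theta^*,\theta)/3}\big]\le e^{1/3}K\le2K.$$
This is (3). Markov's inequality now gives (1) with $C_0=a/c$ and $C_1=2K$.

Jensen's inequality applied to (3) gives $\mathbf E[\delta_i]=\mathbf E[\bar\delta_i]\le\log(2K)/(ci)$, so
$$\mathbf E[\Delta_n]\le\frac{\log(2K)}{c}\,(1+\log n).$$
Take $C_2=1+\log v$ and $C_3=4\log(2K)/c$. For $n\ge2$ we have $1+\log n\le4(\log n)^2$, and Markov's inequality gives (2). For $n=1$ the event in (2) has probability zero, because $\delta_1\le\log v$. ∎

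**Proof of Lemma 1.** The pair $(\theta^*,\theta)$ has mass function
$$w(s,t)=\int_{\bar f>0}\frac{\pi(s)f_s(z^n)\cdot\pi(t)f_t(z^n)}{\bar f(z^n)}\,d\mu^n(z^n).$$
This is symmetric in $s$ and $t$, so $\theta$, like $\theta^*$, has distribution $\pi$. The denominator is at least as large as each of $\pi(s)f_s(z^n)$ and $\pi(t)f_t(z^n)$, hence at least their geometric mean. Since $\pi\le1$, it follows that
$$w(s,t)\le\int\sqrt{f_s(z^n)f_t(z^n)}\,d\mu^n(z^n)=\big(1-H^2(s,t)\big)^n\le e^{-nH^2(s,t)}.\tag{4}$$
Therefore, almost surely,
$$e^{nH^2(\theta^*,\theta)}\le\frac1{w(\theta^*,\theta)}=\frac1{\pi(\theta^*)}\cdot\frac1{\pi(\theta)}\cdot\frac{\pi(\theta^*)\pi(\theta)}{w(\theta^*,\theta)}.\tag{5}$$
Call the three factors $U_1,U_2,U_3$. The first two satisfy $\mathbf E[U_j^\gamma]=\sum_s\pi(s)^{1-\gamma}=K$. The third satisfies $\mathbf E[U_3]\le\sum_{s,t}\pi(s)\pi(t)=1$, so $\mathbf E[U_3^\gamma]\le1\le K$ by Jensen. The lemma follows by taking expectations in
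$$(U_1U_2U_3)^{\gamma/3}\le\tfrac13\big(U_1^\gamma+U_2^\gamma+U_3^\gamma\big).\qquad∎$$

**Proof of Lemma 2.** For $t\in\Theta$ let $r_t=\sqrt{f_t(Z_{n+1})/f_{\theta^*}(Z_{n+1})}$, so that $1/r_t\le\sqrt v$. Write $\langle\cdot\rangle$ for the average over $t$ with weights $\pi(t\mid Z^n)$. The gap does not change when all densities are divided by the same number. So, using $\log u\le u-1$ twice,
$$\begin{aligned}\delta_{n+1}=\log\langle r^2\rangle+2\langle\log(1/r)\rangle&\le\langle r^2-3+2/r\rangle\\&=\big\langle(1+2/r)(r-1)^2\big\rangle\le\tfrac B2\big\langle(r-1)^2\big\rangle.\end{aligned}\tag{6}$$
Given $\theta^*$ and $Z^n$, the outcome $Z_{n+1}$ has density $f_{\theta^*}$, so $(r_t-1)^2$ has conditional expectation $2H^2(\theta^*,t)$. Taking this expectation in (6) proves the lemma. ∎

## 4 Discussion, Related Work and an Open Problem

The proof is short because it averages over $\theta^*$ from the start. For a fixed truth, the distribution of a posterior draw depends on $n$ and on the model, and has to be controlled. Under $\Pi$ it is simply the prior.

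### 4.1 Related Work I: Mixability and Posterior Concentration

The mixability gap comes from van Erven et al. (2011) and Grünwald (2012). The only earlier proof of Theorem 1 that we know of is that of GvO; see also van Ommen (2015, Chapter 4). We retain their idea of bounding the gap by a posterior-averaged divergence from the truth. Lemma 2 is a form of the familiar comparison between Kullback–Leibler divergence and Hellinger distance under bounded density ratios (Yang and Barron, 1999; Birgé, 2014, Lemma 4).

Summability of a power of the prior is an established condition in frequentist analyses of MDL and Bayes (Barron and Cover, 1991; Walker, 2004; Zhang, 2006). Among elementary treatments, the closest to Lemma 1 are Birgé (2014, Section 2), who counts the points of a countable model in Hellinger shells, and Jiang (2014), who uses tests to bound the divergence between the truth and a posterior draw. Both keep the truth fixed.

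### 4.2 Related Work II: Posterior Sampling

The exchangeability of the truth and a posterior draw is well known. It underlies the Bayesian analysis of Thompson sampling (Russo and Van Roy, 2014), and in statistical physics it is called the Nishimori identity. Inequality (4) is a Bhattacharyya bound (Kailath, 1967). For posterior sampling it is the classical counterpart of the bound of Barnum and Knill (2002) on the "pretty good measurement". What we add is the observation that, through the factorization (5), these two facts suffice for Theorem 1.

### 4.3 An Open Problem

Like the original proof, ours does not cover the Gaussian regression models in GvO's experiments. For countable models, Lemma 1 needs no condition on the densities, so allowing unbounded ratios is a matter of replacing Lemma 2. It would be useful to know the weakest tail condition under which (1) survives.

## Appendix A: More on the Constants

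GvO remark that their constants grow only logarithmically in $v$. We can match this, because Lemma 2, and with it the whole proof, also holds with $B=6+2\log v$. It suffices to show that
$$r^2-1-2\log r\le(3+\log v)(r-1)^2\qquad\text{for }r\ge v^{-1/2}.$$
For $r\ge1$ this follows as in (6), since $1+2/r\le3$. For $r<1$, let $\ell=\log(1/r)\le\frac12\log v$. As $r\ell\le1-r$,
$$\ell=(1-r)^2\ell+(2-r)\,r\ell\le(1-r)^2\ell+(2-r)(1-r).$$
Hence $r^2-1+2\ell\le(3+2\ell)(1-r)^2$, as required.

## Appendix B: Variations of the Design

We took the covariates to be i.i.d., which is GvO's standing assumption. Since they write $\Pi$ conditionally on $X^n$, one may ask what happens for an arbitrary fixed sequence $x_1,x_2,\dots$. Then (1) can fail, so the averaging over covariates cannot be dropped, whereas (2) remains true.

**Example 1 [Rarely Informative Covariates].** Let $\Theta=\{0.2,0.8\}$ with the uniform prior. Under $s$, let $Y$ be Bernoulli$(s)$ if $x=1$ and Bernoulli$(1/2)$ if $x=0$. Set $x_n=1$ exactly when $n=8^k$ for some $k\ge1$.

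Just before time $n=8^k$, both posterior weights are at least $4^{-k}=n^{-2/3}$. If $q$ is the weight of the parameter that gives $Y_n$ probability $0.8$, then $\delta_n=\log(1+3q)-q\log4$. This function of $q$ is concave, vanishes at $0$ and $1$, and equals $\log(5/4)$ at $1/2$. So $\delta_n\ge2\log(5/4)\,n^{-2/3}$ for all outcomes, and (1) fails.

**Proposition 1.** *Under the assumptions of Theorem 1, for every fixed design and every $n$,*
$$\mathbf E[\Delta_n]\le\frac B2\sum_s\pi(s)\log\frac1{\pi(s)}\le\frac{B\log K}{2\gamma}.$$

Markov's inequality then gives (2) as before. The proof combines (6) with the telescoping argument of Solomonoff (1978), in the prior-averaged form used by Lattimore et al. (2013).

**Proof.** Let $g_i$ be the Bayes predictive density of $Y_i$ given $Z^{i-1}$, and abbreviate $f_t(\cdot\mid x_i)$ to $f_t$. Since $g_i\le vf_t$ for all $t$, inequality (6) also holds for $\delta_i$ with $r_t=\sqrt{f_t(Y_i)/g_i(Y_i)}$. Given $Z^{i-1}$ alone, $Y_i$ has density $g_i$ and $\theta^*$ follows the posterior. Therefore
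$$\mathbf E[\delta_i\mid Z^{i-1}]\le\frac B2\Big\langle\int\big(\sqrt{f_t}-\sqrt{g_i}\big)^2d\nu\Big\rangle\le\frac B2\,\mathbf E\Big[\log\frac{f_{\theta^*}(Y_i)}{g_i(Y_i)}\,\Big|\,Z^{i-1}\Big],$$
where the second step uses $2\int f_t\,(1-\sqrt{g_i/f_t})\,d\nu\le\int f_t\log(f_t/g_i)\,d\nu$.

Summed over $i\le n$, the logarithms add up to $\log\big(f_{\theta^*}(Z^n)/\bar f(Z^n)\big)\le\log(1/\pi(\theta^*))$. Taking expectations gives the first inequality of the proposition. The second is Jensen's: $\gamma\,\mathbf E[\log(1/\pi(\theta^*))]\le\log\mathbf E[\pi(\theta^*)^{-\gamma}]=\log K$. ∎
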